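# Sparse Regression under Covariate Shift with a Near-Linear Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression in dimension $d$ when labels come from a source distribution and the error is measured under a target distribution. The two are linked only by a bound $B$ on the ratio of their second-moment matrices. For a well-conditioned target, the best possible risk from $n$ labels is of order $Bs\log d/n$. For general designs, known polynomial-time guarantees either lose a second factor of $B$ or require $n\gtrsim\min\{Bs^2,d\}$. We show that a linear program attains the optimal risk from $\tilde O(Bs)$ labels, for every bounded design, when the two second-moment matrices are available. Polynomially many unlabeled points can replace these matrices. Under an unknown density ratio bounded by $B$, $O(Bs^2\log d)$ unlabeled points suffice. This number is optimal, up to logarithmic factors, for statistical query algorithms.

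## 1. Introduction

We observe $n$ independent copies of a pair $(a,y)$ with

$$y=\langle a,x^*\rangle+\xi,\qquad a\in[-1,1]^d,$$

where $x^*$ has $s$ nonzero entries and the noise $\xi$ is centered and bounded by $\tau$. The covariate $a$ has a *source* law $Q$, with second-moment matrix $\Sigma$. An estimate $\hat x$ will be used under a *target* law $P$, with second-moment matrix $\Gamma$. Its excess risk there is

$$\|\hat x-x^*\|_\Gamma^2:=(\hat x-x^*)^T\Gamma(\hat x-x^*).$$

We assume only that

$$\Gamma\preceq B\,\Sigma. \tag{1}$$

This holds when $dP/dQ\le B$, but it can also hold for mutually singular laws. With $\Gamma=I$, the problem is $\ell_2$ estimation under a design whose smallest eigenvalue is at least $1/B$.

Suppose for now that $\Gamma$ is well conditioned. One hopes that $n$ source labels are worth $n/B$ target labels, so that the risk is of order $\tau^2Bs\log d/n$ as soon as $n/B$ slightly exceeds $s$. The usual analysis of the Lasso pays for $B$ twice: once in the restricted eigenvalue of the source, and once in passing from source risk to target risk. Pathak and Ma [21] showed that this loss is real, however the Lasso is tuned. They also gave an optimal estimator for $n\ge d$. The estimator of Jang, Zhang and Jun [12] avoids the loss for $n<d$ by using $\Sigma$, but its guarantee requires quadratically many labels. To our knowledge, it was open whether any polynomial-time method attains the optimal risk for general designs when

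$$Bs\ll n\ll \min\{Bs^2,d\},$$

even if $Q$ and $P$ are known exactly.

We answer this question affirmatively. Attach to each labeled point an *instrument* $w_i=\Gamma\Sigma^\dagger a_i$, let $\tilde w_i$ be a coordinatewise truncation of it, and solve

$$\min_x\ \|x\|_1 \tag{2a}$$

$$\text{s.t.}\quad \Big\|\frac1n\sum_{i=1}^n\tilde w_i\,(y_i-\langle a_i,x\rangle)\Big\|_\infty\le\lambda, \tag{2b}$$

$$\max_{i\le n}|y_i-\langle a_i,x\rangle|\le\tau. \tag{2c}$$

The table compares worst-case guarantees for $\Gamma=I$, omitting the noise level and logarithmic factors.

| Method | Labels required | Risk | Uses $\Sigma$ |
|---|---|---|---|
| Lasso [3, 23] | $Bs$ | $B^2s/n$ | no |
| Thresholded least squares [21] | at least $d$ | $Bs/n$ | no |
| PopArt [12] | $Bs^2$ | $Bs/n$ | yes |
| Program (2) | $Bs$ | $Bs/n$ | yes, or unlabeled data |

The improvement comes from constraint (2c). Write $h=\hat x-x^*$. Constraint (2b) controls the sample average of $\langle w,h\rangle\langle a,h\rangle$, whose expectation is the target risk. Comparing the two entry by entry costs $\sqrt{B\log d/n}\,\|h\|_1^2$, which leads to the requirement $n\gtrsim Bs^2$. Standard restricted isometry arguments do not apply, because $w$ may be heavy-tailed and $\langle a,h\rangle$ may be far larger than $\|h\|_\Gamma$. Constraint (2c) keeps the second factor at the noise level on the sample. We show that this lowers the cost of the comparison to about $(B/n)\|h\|_1^2$, plus a term of the same order as the noise term.

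Our main bound is an oracle inequality for arbitrary $x^*$ and arbitrary $\Gamma$. For sparse $x^*$, $\Gamma=I$ and $d\ge Cs^2$, it matches the minimax risk up to a constant factor. We also show how to compute instruments from unlabeled data. Under a bounded density ratio, we determine up to logarithmic factors how much unlabeled data is needed, with the lower bound holding for statistical query algorithms.

### 1.1. Related Work

Ma, Pathak and Wainwright [19] showed that kernel ridge regression achieves the effective sample size $n/B$ under a bounded density ratio. Pathak and Ma [21] studied the sparse analogue for fixed designs with $X^TX/n\succeq I/B$, which forces $n\ge d$. With Gaussian noise of variance $\sigma^2$, they found the minimax risk to be of order $\sigma^2Bs\log(ed/s)/n$. Their Theorem 3 gives designs on which the best-tuned Lasso has risk at least a constant times $\sigma^2\min\{B^2s,d\}/n$.

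The vectors $\Sigma^{-1}a_i$ are the basis of PopArt [12] and of the debiased Lasso. Javanmard and Montanari [13] obtained near-linear sample sizes for the latter with known covariance, for Gaussian designs with bounded condition number and further conditions on $\Sigma^{-1}$. Constraint (2b) is that of the Dantzig selector [7] with modified test vectors, as in the work of Juditsky and Nemirovski [14] and Gautier and Tsybakov [11]. Bellec et al. [2] analyze the Lasso with unlabeled data in the absence of shift.

Liu and Wright [17] combined a Dantzig or Lasso formulation with an $\ell_\infty$ residual constraint in quantized compressive sensing. We use this combination, together with their observation that two feasible points have uniformly close fitted values. In their analysis the two ingredients give separate error bounds. Here one constraint is used to analyze the other.

Our proof also uses Maurey's covering argument in the manner of Rudelson and Vershynin [22], a margin bound in the style of Bartlett [1], and a truncation and contraction device familiar from robust mean estimation [18]. The semidefinite certificate in Section 2 is modeled on [8].

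The computational lower bound hides a sparse direction of small variance. Kelner et al. [15] and Buhai, Ding and Tiegel [6] used this idea to give evidence for an $s$ versus $s^2$ gap in sparse regression. We combine it with the statistical query arguments of [9, 10].

### 1.2. Notation

The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\dagger$ is the pseudoinverse. We write $\mathbb E_n$ for the average over the labeled sample. The map $\operatorname{clip}_t$ projects onto $[-t,t]$ and acts on vectors coordinatewise. Throughout, $\tau>0$, $B\ge1$, $\delta\in(0,1)$, and

$$\ell:=\log(10d/\delta).$$

For $S\subset\{1,\dots,d\}$ with $|S|=s$, the *compatibility constant* $\kappa=\kappa(S)$ of the target is the largest number such that

$$\kappa\,\|h_S\|_1^2\le s\,\|h\|_\Gamma^2\quad\text{whenever}\quad\|h_{S^c}\|_1\le3\|h_S\|_1 .$$

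It is at least the smallest eigenvalue of $\Gamma$. For $S=\emptyset$ we set $s/\kappa=0$.

### 1.3. Organization

Section 2 specifies the estimator. Section 3 states the upper bounds, Section 4 states the lower bounds, and Section 5 lists what remains open. All proofs are in the appendix.

## 2. Algorithm

Given instruments $w_i$ and a scale $v>0$, we solve the linear program (2) with

$$T=v\sqrt{n/\ell},\qquad \tilde w_i=\operatorname{clip}_T(w_i),\qquad \lambda=5\tau v\sqrt{\ell/n}. \tag{3}$$

When $\Sigma$ and $\Gamma$ are known, we take

$$w_i=\Gamma\Sigma^\dagger a_i,\qquad v^2=\max_j(\Gamma\Sigma^\dagger\Gamma)_{jj}. \tag{4}$$

This version does not need to know $s$ or $B$.

When $\Sigma$ is unknown, suppose we have $N\ge n$ independent source covariates, of which $n$ are labeled, and a symmetric estimate $\hat\Gamma$ of $\Gamma$. Let $A\in\mathbb R^{N\times d}$ have these covariates as rows. We obtain instruments as the rows of $W\in\mathbb R^{N\times d}$ in

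$$\min_{W,\;F=F^T,\;\eta}\ \eta\quad\text{s.t.}\quad \Big\|\frac{W^TA}{N}-\hat\Gamma\Big\|_{\max}\le\eta,\quad \frac{W^TW}{N}\preceq2B(\hat\Gamma+F),\quad\|F\|_{\max}\le\eta. \tag{5}$$

By a Schur complement, (5) is a semidefinite program. It is strictly feasible at $W=0$, $F=I-\hat\Gamma$, and it can be solved to the accuracy below in polynomial time.

**Algorithm 1 (unknown $\Sigma$).**

1. Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,N\}$. Without looking at the data, order the rows of $A$ so that every drawn position holds a labeled point.
2. Find a feasible point of (5) whose objective is within $N^{-1/2}$ of the optimum.
3. Solve (2) on the triples $(a_{i_k},y_{i_k},w_{i_k})$, $k\le n$, keeping repetitions. Use (3) with $v=2\sqrt B$.

Step 1 makes the labeled triples an independent sample from the rows on which (5) was solved.

## 3. Analysis

**Assumption 1.** The labeled data are independent copies of $(a,y)$, where $\|a\|_\infty\le1$, $y=\langle a,x^*\rangle+\xi$, $\mathbb E[\xi\mid a]=0$ and $|\xi|\le\tau$. The matrix $\Gamma\ne0$ is positive semidefinite, has diagonal entries at most $1$, and satisfies (1) with $\Sigma=\mathbb E\,aa^T$.

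The law of the noise may depend on $a$. Gaussian noise of variance $\sigma^2$ is covered by taking $\tau=\sigma\sqrt{2\log(2n/\delta)}$, at the price of an additional failure probability $\delta$. Indeed, $\xi\mathbf 1\{|\xi|\le\tau\}$ is centered and agrees with $\xi$ on all labeled points with probability at least $1-\delta$.

### 3.1. Estimation Error Bounds

**Theorem 1.** *Suppose that Assumption 1 holds, and use (3) and (4). Then $v^2\le B$. Put*

$$\varepsilon=\frac{B\,\ell\,\log^3(2n)}{n}.$$

*Fix any set $S$ with $\varepsilon s/\kappa\le c$, and let $\beta=\|x^*_{S^c}\|_1$. With probability at least $1-\delta$, program (2) is feasible and each of its solutions satisfies*

$$\|\hat x-x^*\|_\Gamma^2\le C\Big(\frac{\lambda^2s}{\kappa}+\lambda\beta+\varepsilon\beta^2\Big),\qquad \|\hat x-x^*\|_1\le C\Big(\frac{\lambda s}{\kappa}+\beta\Big). \tag{6}$$

Three special cases are worth recording.

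*Sparse vectors.* If $S$ is the support of $x^*$, then

$$\|\hat x-x^*\|_\Gamma^2\le C\,\frac{\tau^2Bs\ell}{\kappa n}\qquad\text{once}\qquad n\ge \frac{CBs\ell\log^3(2n)}{\kappa}. \tag{7}$$

*Arbitrary targets.* The choice $S=\emptyset$ needs no condition on $\kappa$ or $n$, and gives

$$\|\hat x-x^*\|_\Gamma^2\le C\tau\|x^*\|_1\sqrt{\frac{B\ell}{n}}+C\|x^*\|_1^2\,\frac{B\ell\log^3(2n)}{n}. \tag{8}$$

Up to logarithms, (7) and (8) are the familiar fast and slow rates of $\ell_1$ methods given $n/B$ labels from the target itself.

*Parameter estimation.* Take $\Gamma=I$. For every bounded design, once $n\ge Cs\ell\log^3(2n)/\lambda_{\min}(\Sigma)$,

$$\|\hat x-x^*\|_2^2\le C\tau^2\max_j(\Sigma^{-1})_{jj}\,\frac{s\ell}{n}.$$

### 3.2. Estimating the Instruments

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\theta=1$ if $\Gamma=\mathbb E_P\,aa^T$ for some law $P$ with $dP/dQ\le B$, and let $\theta=d$ otherwise. Put $\eta_N=\sqrt{\theta B\ell/N}$, and suppose that $\eta_N\le1/9$ and $\|\hat\Gamma-\Gamma\|_{\max}\le\eta_N$. Define*

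$$\lambda=10\tau\sqrt{\frac{B\ell}{n}},\qquad\varepsilon=\frac{B\ell\log^3(2n)}{n}+\eta_N .$$

*Then, for any fixed $S$ with $\varepsilon s/\kappa\le c$, the output of Algorithm 1 satisfies (6) with probability at least $1-\delta$.*

Thus (7) continues to hold, with the same number of labels, when

$$N\ge C\,\theta Bs^2\ell/\kappa^2. \tag{9}$$

The algorithm is told neither $\theta$ nor the density ratio. When $N$ is of the order in (9), Hoeffding's inequality shows that $O(s^2\ell/\kappa^2)$ independent unlabeled target points in $[-1,1]^d$ give an adequate $\hat\Gamma$.

The theorem also covers the Gaussian target $P=\mathcal N(0,I)$ with any source satisfying $dP/dQ\le B$. Set $L=C\sqrt{\log(2d)}$, replace each observation with $\|a\|_\infty>L$ by $(0,0)$, and divide the covariates by $L$. This preserves the linear model and the density ratio bound. The new target matrix is $\gamma I/L^2$ with $\gamma\in[1/2,1]$, so (7) and (9) change only by logarithmic factors.

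## 4. Lower Bounds

The first bound applies to all estimators, including those that know $Q$.

**Theorem 3.** *Let $P$ be uniform on $\{\pm1\}^d$, and let $Q=(1-1/B)\delta_0+P/B$, where $\delta_0$ is the point mass at the origin. Suppose that $d\ge Cs$ and $n\ge Bs\log(d/s)\log(2n)$. For every estimator, there is an instance of Assumption 1 with this $Q$, with $\Gamma=I$, and with $s$-sparse $x^*$, on which*

$$\|\hat x-x^*\|_2^2\ge c\,\tau^2Bs\log(d/s)/n$$

*with probability at least $1/2$.*

So the risk in (7) is optimal up to a constant when $d\ge Cs^2$ and $\delta$ is fixed. The number of labels is optimal up to logarithms. If $n\le Bs/4$, then with probability at least $3/4$ this source produces fewer than $s$ nonzero rows, and these do not determine $x^*$ even when its support is known.

The second bound concerns unlabeled data. The oracle $\mathrm{VSTAT}(m)$ of [10] is the statistical query counterpart of $m$ samples. Given a $[0,1]$-valued function with mean $p$, it may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

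**Theorem 4.** *Let $P=\mathcal N(0,I_d)$, and let $\xi\sim\mathcal N(0,1)$ be independent of $a$. Let $n\le N$ and $d\ge2s^2$, and let $k$ be an integer with $1\le k\le s/2$. For a small absolute constant $c_0$, put*

$$G=\min\Big\{B,\ \frac{c_0Bs^2}{k^2N}\Big\},\qquad b^2=c_0\min\Big\{1,\ \frac Gk\cdot\frac{Bs}{n}\Big\},$$

*and suppose that $G\ge2$. Consider an algorithm with access to $\mathrm{VSTAT}(n)$ for the law of $(a,y)$ and to $\mathrm{VSTAT}(N)$ for $Q$. Suppose it achieves $\|\hat x-x^*\|_2<b/2$ with probability at least $2/3$ for all $s$-sparse $x^*$, all $Q$ with $dP/dQ\le B$, and all valid oracles. Then it makes at least*

$$\frac{(d/2s)^{k+1}}{80N\sqrt B}$$

*queries in the worst case.*

For example, let $d$ and $B$ be polynomial in $s$, take $k=\lceil\log d\rceil$, and fix $0<\alpha\le1/2$. If $B\ge s^\alpha$ and $Bs^{1+\alpha}\le n\le N\le Bs^{2-\alpha}$, then polynomially many queries leave a risk that exceeds $Bs/n$ by a factor $\tilde\Omega(s^\alpha)$. In this model, therefore, (9) with $\theta=1$ is optimal up to logarithms.

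## 5. Conclusion

Given second moments or enough unlabeled data, a linear program makes $n$ source labels as useful for sparse regression as $n/B$ target labels, down to a near-linear sample size. Three gaps remain. The label requirement has an extra factor $\log^3(2n)$, and for Gaussian noise the risk has an extra factor $\log(n/\delta)$. Without a density ratio, our bound on unlabeled data has a factor $d$ that we do not know to be necessary. Finally, Theorem 4 concerns statistical query algorithms and does not cover every polynomial-time algorithm.

## Appendix

Theorems 1 and 2 follow from one more general statement. Let $(a,w,\xi)$ have any joint law with $\|a\|_\infty\le1$ and $|\xi|\le\tau$. Call $w$ a *$(B,v,\eta)$-instrument* if

$$\|\mathbb E\,wa^T-\Gamma\|_{\max}\le\eta, \tag{10a}$$

$$\mathbb E\langle w,u\rangle^2\le B\big(\|u\|_\Gamma^2+\eta\|u\|_1^2\big)\quad\text{for all }u, \tag{10b}$$

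$$\max_j\mathbb E\,w_j^2\le v^2,\qquad\|\mathbb E\,w\xi\|_\infty\le2\tau v\sqrt{\ell/n}. \tag{10c}$$

**Theorem 5.** *Let $w$ be a $(B,v,\eta)$-instrument. Solve (2), with parameters (3), on $n$ independent copies of $(a,w,y)$, where $y=\langle a,x^*\rangle+\xi$. Put $\varepsilon=\eta+B\ell\log^3(2n)/n$, and fix $S$ with $\varepsilon s/\kappa\le c$. With probability at least $1-\delta/2$, the point $x^*$ is feasible and every solution satisfies (6).*

We use the following standard facts. Here $\zeta_i$ are independent uniform signs, and $\mathcal R_n(\mathcal F)=\mathbb E_\zeta\sup_{f\in\mathcal F}|\frac1n\sum_i\zeta_if(i)|$, where $f(i)$ is the value of $f$ at the $i$th observation.

- **Bernstein's inequality** [4, Ch. 2]. If $|X|\le M$ and $\mathbb EX^2\le V$, then $|(\mathbb E_n-\mathbb E)X|\le\sqrt{2Vt/n}+Mt/(3n)$ with probability at least $1-2e^{-t}$. For $d$ such variables, the expected maximum deviation obeys the same bound with $t=\log(2d)$.
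- **Symmetrization and contraction** [16]. We have $\mathbb E\sup_{\mathcal F}|(\mathbb E_n-\mathbb E)f|\le2\,\mathbb E\mathcal R_n(\mathcal F)$. Composing with $L$-Lipschitz maps that vanish at zero, possibly a different one for each $i$, multiplies $\mathcal R_n$ by at most $2L$.
- **Convex concentration** [4, Ch. 6]. If $Y_1,\dots,Y_m$ are convex $L$-Lipschitz functions of $\zeta$, then $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+CL\sqrt{\log m}$.
- **Talagrand's inequality** [5]. If $|f|\le M$ and $\mathbb Ef^2\le V$ on $\mathcal F$, then $Z=\sup_{\mathcal F}|(\mathbb E_n-\mathbb E)f|$ satisfies $Z\le2\mathbb EZ+C(\sqrt{Vt/n}+Mt/n)$ with probability at least $1-e^{-t}$.

Since $(|z|-T)_+\le z^2/(4T)$, truncation changes each coordinate of the instrument by

$$\mathbb E|w_j-\tilde w_j|\le\tfrac14v\sqrt{\ell/n}. \tag{11}$$

**Lemma 1.** *With probability at least $1-\delta/5$, the point $x^*$ is feasible for (2). In that case, for every feasible $x$, the vector $h=x-x^*$ satisfies*

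$$\max_i|\langle a_i,h\rangle|\le2\tau,\qquad\|\mathbb E_n\,\tilde w\langle a,h\rangle\|_\infty\le2\lambda. \tag{12}$$

*Proof.* Constraint (2c) holds at $x^*$ by assumption. By (10c) and (11), $|\mathbb E\,\tilde w_j\xi|\le\frac94\tau v\sqrt{\ell/n}$. Bernstein's inequality with $M=T\tau$, $V=v^2\tau^2$ and $t=\ell$ gives

$$|(\mathbb E_n-\mathbb E)\tilde w_j\xi|\le2\tau v\sqrt{\ell/n}$$

for all $j$, except with probability $2de^{-\ell}=\delta/5$. This proves (2b). The triangle inequality gives (12). ∎

The first inequality in (12) is the observation in [17, Lemma 1].

For Lemmas 2–5, fix $R>0$ and define

$$D^2=3R^2\ell\log(8n),\qquad J=\lceil\log_2(2n)\rceil,\qquad\rho=vR\sqrt{\ell/n}.$$

Note that $\tau\rho=\lambda R/5$.

**Lemma 2.** *For any collection of at most $2n$ points $a_i\in[-1,1]^d$ and any $t>0$, the set $\{(\langle a_i,h\rangle)_i:\|h\|_1\le R\}$ has a $t$-net in $\ell_\infty$ of cardinality at most $\exp(D^2/t^2)$.*

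*Proof.* If $t\ge R$, the zero vector is a net. Otherwise, write $h$ as the mean of a random vector with values in $\{0,\pm Re_1,\dots,\pm Re_d\}$. Let $\bar h$ be the average of

$$m=\lceil2R^2\log(8n)/t^2\rceil\le3R^2\log(8n)/t^2$$

independent copies. By Hoeffding's inequality, $|\langle a_i,\bar h-h\rangle|>t$ has probability at most $1/(4n)$ for each $i$. Hence some realization of $\bar h$ is within $t$ of $h$ at all the points. There are at most $(2d+1)^m\le e^{\ell m}$ possible realizations. ∎

The next lemma shows that the residual constraint nearly persists outside the sample.

**Lemma 3.** *With probability at least $1-e^{-\ell}$, every $h$ with $\|h\|_1\le R$ and $\max_i|\langle a_i,h\rangle|\le2\tau$ satisfies*

$$\mathbb E\big[\langle a,h\rangle^2\,\mathbf 1\{|\langle a,h\rangle|>4\tau\}\big]\le CD^2J/n .$$

*Proof.* Fix $t\ge4\tau$ and $p\ge8/n$. Let $\mathcal E(t,p)$ be the event that some $h$ as in the statement has $\Pr(|\langle a,h\rangle|>t)>p$. Draw an independent sample $a'_1,\dots,a'_n$. On $\mathcal E(t,p)$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $np/2$ of the new points satisfy $|\langle a'_i,h\rangle|>t$.

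Condition on the unordered pairs $\{a_i,a'_i\}$, and take a $(t/4)$-net for these $2n$ points. If the event just described occurs, some net vector has magnitude at most $3t/4$ at every original point and more than $3t/4$ at $np/2$ or more new points. For a fixed net vector, this has probability at most $2^{-np/2}$ over the order within the pairs. Therefore

$$\Pr\mathcal E(t,p)\le2\exp(16D^2/t^2)\,2^{-np/2}.$$

Put $t_k=R2^{-k}$ and $p_k=60D^2/(nt_k^2)$. For $1\le k\le J$, apply this bound with $t=\max\{t_k,4\tau\}$ and $p=p_k$. The $k$th event has probability at most

$$2\exp(-4D^2/t_k^2)\le2\exp(-4^{k+1}\ell),$$

and these probabilities sum to at most $e^{-\ell}$. Suppose that none of the events occurs. Since $|\langle a,h\rangle|\le t_0$, the expectation in the statement is at most

$$t_J^2+\sum_{k=1}^Jt_{k-1}^2p_k\le\frac{R^2}{n}+\frac{240D^2J}{n}.\qquad∎$$

Write $f_u=\langle\tilde w,u\rangle$ and $g_h=\operatorname{clip}_{4\tau}\langle a,h\rangle$. The main step is to bound their product process using only two moments of $w$.

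**Lemma 4.** *For $K>0$, let $U=\{u:\|u\|_1\le R,\ \mathbb E\langle w,u\rangle^2\le K^2\}$. With probability at least $1-e^{-\ell}$,*

$$Z:=\sup_{u\in U,\ \|h\|_1\le R}|(\mathbb E_n-\mathbb E)f_ug_h|\le C\Big(\tau\rho+\frac{KDJ}{\sqrt n}\Big).$$

*Proof.* **Step 1: the first factor.** Let $\mathcal F=\{f_u:u\in U\}$. Bernstein's inequality for the variables $\zeta\tilde w_j$ gives $\mathbb E\mathcal R_n(\mathcal F)\le2\rho$. By (11), $\mathbb E|f_u-\langle w,u\rangle|\le\rho/4$. So for every $1$-Lipschitz $\psi$ with $\psi(0)=0$, symmetrization and contraction give

$$\mathbb E\sup_{u\in U}\mathbb E_n\psi(f_u)\le\sup_{u\in U}\mathbb E\,\psi(\langle w,u\rangle)+9\rho .$$

For $t>0$, define

$$X_t=\sup_{u\in U}\mathbb E_n(|f_u|-t)_+,\qquad V_t=\sup_{u\in U}\mathbb E_n\min\{f_u^2,t^2\}.$$

The three choices $\psi(z)=(|z|-t)_+$, $\psi(z)=\min\{z^2,t^2\}/(2t)$ and $\psi(z)=|z|$ yield

$$\mathbb EX_t\le\frac{K^2}{t}+9\rho,\qquad\mathbb EV_t\le K^2+18t\rho,\qquad\mathbb E\sup_{u\in U}\mathbb E_n|f_u|\le vR+9\rho. \tag{13}$$

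**Step 2: chaining the second factor.** By symmetrization, $\mathbb EZ\le2\,\mathbb E\mathcal R_n(\{f_ug_h\})$. Condition on the data and put $b_k=4\tau2^{-k}$. Clipping is a contraction, so Lemma 2 provides a $b_k$-net for the vectors $(g_h(i))_i$ with log-cardinality at most $D^2/b_k^2$. At level $0$ we use the zero vector. Taking differences of successive approximations, we can write on the sample

$$g_h=\Delta_1+\dots+\Delta_J+\Delta_*,\qquad\|\Delta_k\|_\infty\le3b_k,\quad\|\Delta_*\|_\infty\le b_J.$$

Here $\Delta_k$ ranges over a set $\mathcal D_k$ with $\log|\mathcal D_k|\le2D^2/b_k^2$. Since $b_J\le2\tau/n$ and $vR/n\le\rho$, the last bound in (13) shows that $\Delta_*$ contributes at most $20\tau\rho$ in expectation.

**Step 3: one level of the chain.** Fix $k$, and split $f_u$ at the level-dependent threshold

$$t=b_kK\sqrt n/D .$$

The part $f_u-\operatorname{clip}_tf_u$ contributes at most $3b_kX_t$, whatever the signs. For the remaining part, and for $\Delta\in\mathcal D_k$, let

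$$Y_\Delta(\zeta)=\sup_{u\in U}\Big|\frac1n\sum_i\zeta_i\,\Delta(i)\operatorname{clip}_t f_u(i)\Big| .$$

Contraction gives $\mathbb E_\zeta Y_\Delta\le6b_k\mathcal R_n(\mathcal F)$. Also, $Y_\Delta$ is convex in $\zeta$, with Lipschitz constant at most $3b_k\sqrt{V_t/n}$. Convex concentration gives

$$\mathbb E_\zeta\max_{\Delta\in\mathcal D_k}Y_\Delta\le6b_k\mathcal R_n(\mathcal F)+CD\sqrt{V_t/n}.$$

Now average over the data and use (13). Level $k$ contributes at most

$$C\Big(b_k\rho+\frac{b_kK^2}{t}+\frac{KD}{\sqrt n}+D\sqrt{\frac{t\rho}{n}}\Big).$$

By the choice of $t$, the second term equals the third, and the fourth is the geometric mean of the first and third. Summing over $k\le J$ gives $\mathbb EZ\le C(\tau\rho+KDJ/\sqrt n)$.

**Step 4: concentration.** We have $|f_ug_h|\le4\tau TR$ and $\mathbb Ef_u^2g_h^2\le16\tau^2v^2R^2$. Talagrand's inequality gives $Z\le2\mathbb EZ+C\tau\rho$ with probability at least $1-e^{-\ell}$. ∎

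**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the following holds with probability at least $1-\delta/2$. The point $x^*$ is feasible, and every feasible $x$ with $\|x-x^*\|_1\le R$ satisfies*

$$\|x-x^*\|_\Gamma^2\le r^2:=C_0(\lambda R+\varepsilon R^2).$$

*Proof.* Put $K^2=2Br^2$, and work on the events of Lemmas 1, 3 and 4. Their total failure probability is at most $\delta/5+2e^{-\ell}\le\delta/2$.

Suppose that the conclusion fails. The feasible set is convex and contains $x^*$. By moving toward $x^*$, we find a feasible point $x^*+h$ with $\|h\|_1\le R$ and $\|h\|_\Gamma=r$. Since $\eta R^2\le r^2$, condition (10b) gives $h\in U$. By (10a),

$$\begin{aligned}
r^2-\eta R^2&\le\mathbb E\,\langle w,h\rangle\langle a,h\rangle\\
&=\mathbb E\big[\langle w,h\rangle(\langle a,h\rangle-g_h)\big]+\mathbb E\big[(\langle w,h\rangle-f_h)g_h\big]+(\mathbb E-\mathbb E_n)f_hg_h+\mathbb E_nf_hg_h .
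\end{aligned}$$

We bound the four terms in order.

1. By Cauchy–Schwarz, (12) and Lemma 3, the first is at most $CKD\sqrt{J/n}$.
2. By (11) and $|g_h|\le4\tau$, the second is at most $\tau\rho$.
3. The third is at most $Z$, which Lemma 4 bounds.
4. By (12), $g_h=\langle a,h\rangle$ on the sample, and the fourth is at most $2\lambda R$.

Since $BD^2J^2/n\le C\varepsilon R^2$, we obtain

$$r^2\le\eta R^2+C\lambda R+Cr\sqrt\varepsilon\,R\le\frac{r^2}{2}+C'(\lambda R+\varepsilon R^2),$$

where $C'$ does not depend on $C_0$. This is a contradiction if $C_0>2C'$. ∎

### Proof of Theorem 5

Take $c=1/(32C_0)$ and

$$R=\max\{4\beta,\ 64C_0\lambda s/\kappa\}.$$

If $R=0$, then $x^*=0$, and $\hat x=0$ on the event of Lemma 1. Otherwise, work on the event of Lemma 5 and let $h=\hat x-x^*$. From $\|\hat x\|_1\le\|x^*\|_1$ we get

$$\|h\|_1\le2\|h_S\|_1+2\beta .$$

Suppose that $\|h\|_1>R$. Then $\|h_S\|_1>\|h\|_1/4$, so $S$ is nonempty and $h$ lies in the cone that defines $\kappa$. The vector $h'=Rh/\|h\|_1$ lies in the same cone, and $x^*+h'$ is feasible. Therefore

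$$\frac{\kappa R^2}{16s}\le\|h'\|_\Gamma^2\le C_0\lambda R+\frac{\kappa R^2}{32s}.$$

This gives $R\le32C_0\lambda s/\kappa$, contrary to the choice of $R$. Hence $\|h\|_1\le R$, which is the second bound in (6). Lemma 5 now gives $\|h\|_\Gamma^2\le C_0(\lambda R+\varepsilon R^2)$, and the first bound follows from $\varepsilon s/\kappa\le c$. ∎

### Proof of Theorem 1

By (1), the range of $\Gamma$ lies in that of $\Sigma$. Also, $\Gamma^{1/2}\Sigma^\dagger\Gamma^{1/2}$ has the same eigenvalues as $(\Sigma^\dagger)^{1/2}\Gamma(\Sigma^\dagger)^{1/2}\preceq BI$. So $w=\Gamma\Sigma^\dagger a$ satisfies

$$\mathbb E\,wa^T=\Gamma,\qquad\mathbb E\,ww^T=\Gamma\Sigma^\dagger\Gamma\preceq B\Gamma,\qquad\mathbb E\,w\xi=0 .$$

Thus $v^2\le B$, and $w$ is a $(B,v,0)$-instrument. Theorem 5 applies. ∎

### Proof of Theorem 2

We first show that the optimal value of (5) is at most $7\eta_N$, except with probability $\delta/10$.

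*Case $\theta=1$.* Let $\pi=dP/dQ$, and try $w_i=\pi(a_i)a_i$. Every entry of $wa^T$ and of $ww^T/B$ is bounded by $B$ and has second moment at most $B$. Moreover, $\mathbb E\,wa^T=\Gamma$ and $\mathbb E\,ww^T/B\preceq\Gamma$. By Bernstein's inequality with $t=2\ell$, all $2d^2$ empirical averages are within $3\eta_N$ of their means, except with probability $4d^2e^{-2\ell}\le\delta/10$. Thus $W^TW/N\preceq B(\Gamma+F')$ with $\|F'\|_{\max}\le3\eta_N$. The choice $F=F'/2+\Gamma-\hat\Gamma$, $\eta=4\eta_N$ is feasible.

*Case $\theta=d$.* Put $\mu=16d\ell/N\le1$ and $M=A^TA/N+\mu I$. The matrices

$$(\Sigma+\mu I)^{-1/2}(a_ia_i^T+\mu I)(\Sigma+\mu I)^{-1/2}$$

are independent and positive semidefinite, with mean $I$ and norm at most $2d/\mu$. By the matrix Chernoff bound [24], their average dominates $I/2$ except with probability $d\exp(-N\mu/(16d))=\delta/10$. On this event $\Gamma\preceq2BM$.

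Try $w_i=\Gamma M^{-1}a_i$. Then

$$\frac{W^TW}{N}\preceq\Gamma M^{-1}\Gamma\preceq2B\Gamma,\qquad\frac{W^TA}{N}-\Gamma=-\mu\Gamma M^{-1}.$$

By Cauchy–Schwarz,

$$\mu|(\Gamma M^{-1})_{jk}|\le\mu\sqrt{(\Gamma M^{-1}\Gamma)_{jj}(M^{-1})_{kk}}\le\sqrt{2B\mu}\le6\eta_N .$$

The choice $F=\Gamma-\hat\Gamma$, $\eta=7\eta_N$ is feasible.

*Applying Theorem 5.* In either case, the matrix $W$ computed in Step 2 has objective at most $8\eta_N$. Imagine that all $N$ points carry labels, of which only $n$ are revealed. The ordering in Step 1 ignores the data, so the ordered array $(a_i,\xi_i)_{i\le N}$ is an i.i.d. sample independent of $i_1,\dots,i_n$. Conditionally on this array, the triples used in Step 3 are therefore independent draws from the uniform law on $\{(a_i,w_i,\xi_i)\}_{i\le N}$.

For this law, (5) gives (10a) and (10b) with parameters $2B$ and $9\eta_N$. It also gives $\mathbb Ew_j^2\le2B(1+9\eta_N)\le v^2$. Finally, $W$ depends only on the covariates. Hoeffding's inequality, applied conditionally on them, gives

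$$\Big\|\frac1N\sum_iw_i\xi_i\Big\|_\infty\le\tau v\sqrt{2\ell/N}$$

except with probability $\delta/5$. So (10c) holds, and Theorem 5 applies conditionally on the array. The total failure probability is less than $\delta$. ∎

### Proof of Theorem 3

Put $b^2=c_1\tau^2Bs\log(d/s)/n$ for a small constant $c_1$, so that $b^2\le c_1\tau^2/\log(2n)$. The sparse Varshamov–Gilbert bound [20, Lemma 4.10] provides $\exp(cs\log(d/s))$ vectors that are $s$-sparse, have Euclidean norm $b$, and are pairwise at distance at least $b/2$.

For each such $x$, consider first an auxiliary model in which $y\in\{\pm\tau/2\}$ has conditional mean $\operatorname{clip}_{\tau/4}\langle a,x\rangle$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence of $n$ observations from the model with $x=0$ is at most

$$\frac{4n\,\mathbb E\langle a,x\rangle^2}{\tau^2}=4c_1s\log(d/s).$$

For small $c_1$ and large $d/s$, Fano's inequality shows that every estimator has error at least $b/4$ with probability at least $3/4$ for some $x$.

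Now modify the model by setting $y=\langle a,x\rangle$ whenever $|\langle a,x\rangle|>\tau/4$. The modified model satisfies Assumption 1. By Hoeffding's inequality, the two samples differ with probability at most $2n\exp(-\tau^2/(32b^2))$, which is at most $1/4$ for small $c_1$. ∎

### Proof of Theorem 4

**The instances.** Choose a prime $p\in(d/2s,\,d/s]$, so that $p>s$. Identify $sp$ of the coordinates with $\{1,\dots,s\}\times\mathbb F_p$. The graphs of polynomials of degree at most $k$ give $p^{k+1}$ sets of size $s$, with pairwise intersections of size at most $k$. Let $\mathcal U$ consist of their indicator vectors, scaled to unit length. Distinct $u,u'\in\mathcal U$ satisfy $0\le\langle u,u'\rangle\le k/s\le1/2$, and hence $\|u-u'\|_2\ge1$.

Put $\omega=G/B$, and let $z$ have the law

$$\nu=\tfrac1G\,\mathcal N(0,1)+\big(1-\tfrac1G\big)\,\mathcal N(0,1/G).$$

Under $Q_u$, the covariate is $0$ with probability $1-\omega$. Otherwise it equals $zu$ plus an independent standard Gaussian vector in $u^\perp$. Then $Q_u\ge(\omega/G)P=P/B$, as required. Take $x^*=bu$, and assume $c_0\le1/32$.

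The reference law has the same component at $a=0$. On its other component, $a\sim P$ and $y$ is independent of $a$, with the density $f$ of $bz+\xi$. Write $\mathbb E_0$ for expectation under this law, and $L_u$ for the likelihood ratio of instance $u$.

**Correlations.** Let $\phi$ be the standard normal density. We have $\nu\le\sqrt G\,\phi$ and $f\ge\phi/3$. Therefore

$$\mathbb E_0(L_u-1)^2\le\iint\frac{\nu(z)^2\phi(y-bz)^2}{\phi(z)f(y)}\,dy\,dz\le3\sqrt G\;\mathbb Ee^{b^2z^2}\le5\sqrt B. \tag{14}$$

Let $H_j$ be the orthonormal Hermite polynomials, and put $\gamma_j(y)=\mathbb E[H_j(z)\mid y]$. For $a\ne0$ we have $L_u=\sum_{j\ge0}\gamma_j(y)H_j(\langle a,u\rangle)$, while $L_u=1$ at $a=0$. Thus

$$\mathbb E_0(L_u-1)(L_{u'}-1)=\omega\sum_{j\ge1}\langle u,u'\rangle^j\,\mathbb E\gamma_j(y)^2 .$$

The first component of $\nu$ gives $H_j^2$ mean $1$. On the second, Cramér's inequality $H_j(z)^2\le1.2\,e^{z^2/2}$ bounds the mean by $1.2\sqrt2$. Hence $\mathbb E\gamma_j^2\le\mathbb EH_j(z)^2\le2$ for all $j$.

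For $j=1$ we need more. Let $f_1$ be the density of $\mathcal N(0,1+b^2)$. Gaussian conditioning within each component of $\nu$ gives

$$|\gamma_1(y)|\le\frac{b|y|}{G}\Big(\frac{f_1(y)}{f(y)}+1\Big).$$

Since $f\ge\phi/3$ and $b^2\le1/4$, it follows that $\mathbb E\gamma_1^2\le Cb^2/G^2$. For $u\ne u'$ and sufficiently small $c_0$, we conclude that

$$\mathbb E_0(L_u-1)(L_{u'}-1)\le\omega\Big(\frac{Cb^2k}{G^2s}+\frac{4k^2}{s^2}\Big)\le\frac1{4n}. \tag{15}$$

For the unlabeled laws, (14) holds by Jensen's inequality. Their correlations have the same expansion, with $\mathbb EH_j(z)$ in place of $\gamma_j$. The term $j=1$ vanishes, so these correlations are at most $4\omega k^2/s^2\le1/(4N)$.

**Counting queries.** Consider a query $\psi$ to $\mathrm{VSTAT}(m)$, where $m$ is $n$ or $N$. Let $p_0$ be its reference mean and $p_u$ its mean under instance $u$. If $p_0$ is not a valid answer for $u$, then

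$$0<\operatorname{Var}_0\psi\le p_u(1-p_u)+|p_u-p_0|<2m(p_u-p_0)^2 .$$

Suppose this happens for $j$ instances on which $p_u-p_0$ has the same sign. Sum over these instances and apply Cauchy–Schwarz, using (14) and (15) or their unlabeled versions:

$$j\sqrt{\frac{\operatorname{Var}_0\psi}{2m}}<\Big|\mathbb E_0\Big[(\psi-p_0)\sum_u(L_u-1)\Big]\Big|\le\sqrt{\operatorname{Var}_0\psi}\,\sqrt{5j\sqrt B+\frac{j^2}{4m}} .$$

Hence $j<20m\sqrt B$. Counting both signs, the reference answer is invalid for at most $40N\sqrt B$ instances.

Let the oracles give the reference answer whenever it is valid. Fix the randomness of an algorithm that makes at most $q$ queries. On all but $40qN\sqrt B$ instances, it sees the same transcript and returns the same estimate. That estimate is at distance less than $b/2$ from at most one of the vectors $bu$. Averaging over $u$ and the randomness gives

$$\tfrac23\,p^{k+1}\le1+40qN\sqrt B .$$

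Since $p^{k+1}\ge9$ and $p>d/2s$, the claim follows. ∎
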